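# Random versus Deterministic Compression in Distributed Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether randomness in the compressor matters for distributed online convex optimization. Each of $N$ nodes on a known connected graph of diameter $\Delta$ makes decisions in $\mathbb R^d$, $d\ge10$, and broadcasts $b\ge\log_2N$ bits per round. For Lipschitz losses on a Euclidean ball, an adaptive adversary and a sufficiently long horizon $T$, the minimax regret of randomized algorithms is of order $N\sqrt{\tau T}$ on every graph. Here $\tau=\min_k\{\Delta_k+d/(kb)\}$, and $\Delta_k$ is the $k$-wide diameter. For deterministic algorithms, $\tau$ is replaced by a quantity whose order lies between $\Delta+d/b$ and $\Delta+(d/b)\ln(2\Delta)$, so they cannot use connectivity to divide the cost of compression. The logarithm is necessary: on the ring, the exact order is $N+(d/b)\ln N$, against $N+d/b$ with randomization. Analogous bounds hold for strongly convex losses when the gradient bound is at least twice the product of the curvature and the domain diameter.

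## 1 Introduction

In distributed online convex optimization, the nodes of a network receive private streams of convex losses. Each node must compete with the best fixed decision for the sum of all streams. In high dimension, the messages between neighbors have to be compressed.

Tu et al. [1] combined projected online gradient descent with the compressed gossip of [2]. They obtained $O(\sqrt T)$ regret for convex losses and $O(\ln T)$ regret for strongly convex losses. Their analysis describes the compressor by a ratio $\omega$, and the graph mainly by a spectral gap $\delta$. After improvements in [3, 4], the best known bounds [5] are $O(N\sqrt{\theta T})$ and $O(N\theta\ln T)$ with

$$\theta=\omega^{-1}\delta^{-1/2}\ln N\,\ln(1/\delta). \tag{1}$$

We call such a factor $\theta$ the *effective delay*.

These guarantees are the same for a deterministic compressor, such as top sparsification, and for a random compressor with equal $\omega$. Yet the experiments in [1] compare four compressors at one ratio, and the tuned consensus stepsizes differ by a factor of three. This suggests a question:

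*When the messages have the same size, does it matter whether they are produced at random, and how does the answer depend on the graph?*

**Contributions.** We allow arbitrary encoders with $b$ bits per broadcast. The upper bounds assume $b\ge\log_2N$. The lower bounds are for a Euclidean ball, under Assumption 4 below.

- For randomized algorithms against an adaptive adversary, we determine the minimax regret on every graph up to absolute constants (Theorem 1). It is governed by the number of short disjoint paths between nodes. For top sparsification, the result replaces the product in (1) by a sum.
- For deterministic algorithms, we determine the effective delay on every graph up to a factor $O(\ln(2\Delta))$ (Theorem 2). On the complete graph, it can be of order $N$ times the randomized one.
- We prove that the logarithm is necessary on the ring (Theorem 3). Randomization therefore helps by an unbounded factor even when every node has two neighbors. The proof splices executions of the algorithm at $\Theta(\ln N)$ spatial scales.

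Table 1: Optimal effective delay up to absolute constants, under the conditions above.

| Graph | Randomized | Deterministic |
|---|---|---|
| Any | $\min_k\{\Delta_k+\frac d{kb}\}$ | between $\Delta+\frac db$ and $\Delta+\frac db\ln(2\Delta)$ |
| Complete | $1+\frac d{Nb}$ | $1+\frac db$ |
| Star | $1+\frac db$ | $1+\frac db$ |
| Ring | $N+\frac db$ | $N+\frac db\ln N$ |

**Related work.** Wan et al. [6] gave nearly optimal regret bounds in terms of $\delta$ without compression, and we use blocked updates as they do. The lower bound $\theta=\Omega(\omega^{-1}\delta^{-1/2})$ of [3] uses a compressor that drops entire messages, so it does not apply to short messages that always arrive. Van der Hoeven et al. [7] studied bit limits with one active agent per round. Tyurin [8] studied offline optimization under bandwidth limits through minimum cuts. It is well known that independent quantization errors average out [9], and deterministic communication lower bounds for offline optimization appear in [10].

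The closest precedents for Theorem 3 concern other problems. They are distortion accumulation in networks [11], deterministic approximate counting in one pass [12], and the multiscale information bound for the coin problem [13]. Our bound covers interactive protocols at constant Euclidean accuracy, where randomized protocols need no logarithm. Other borrowed tools are credited where they are used.

## 2 Randomized Compression

### 2.1 Problem formulation

The graph $\mathcal G=(\mathcal V,\mathcal E)$ is undirected, connected and known to its $N\ge2$ nodes. Round $t$ proceeds as follows.

1. The adversary chooses losses $f_1^t,\dots,f_N^t$, knowing the algorithm and everything from earlier rounds, including the coin tosses.
2. Fresh coins are tossed. Each node $i$ plays $x_i^t\in\mathcal K$ and then observes $f_i^t$.
3. Each node sends one string of $b\ge1$ bits, the same to all its neighbors.

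An algorithm is *deterministic* if it uses no coins. The regret of node $j$ is

$$\mathrm R(j,T)=\sum_{t=1}^T\sum_{i=1}^Nf_i^t(x_j^t)-\min_{x\in\mathcal K}\sum_{t=1}^T\sum_{i=1}^Nf_i^t(x).$$

Our algorithms use only private coins and subgradients at the played points. Our lower bounds allow access to the whole function $f_i^t$, and Theorem 1(ii) allows shared coins.

**Assumption 1.** The set $\mathcal K\subset\mathbb R^d$ is closed and convex, with diameter at most $D$.

**Assumption 2.** Each $f_i^t$ is convex, with subgradients satisfying $\|\nabla f_i^t(x)\|\le G$ on $\mathcal K$.

**Assumption 3** (strongly convex case only). Each $f_i^t$ is $\mu$-strongly convex with $\mu>0$. In the convex case we set $\mu=0$.

Let $C$ and $c$ denote positive absolute constants. In the convex and strongly convex cases respectively, our upper and lower bounds read

$$\mathbb E\,\mathrm R(j,T)\le CNGD\sqrt{\theta T},\qquad \mathbb E\,\mathrm R(j,T)\le C\frac{NG^2}{\mu}\theta(1+\ln T), \tag{U}$$

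$$\mathbb E\,\mathrm R(j,T)\ge cNGD\sqrt{\theta T},\qquad \mathbb E\,\mathrm R(j,T)\ge c\frac{NG^2}{\mu}\theta\ln T. \tag{L}$$

**Assumption 4** (lower bounds only). The set $\mathcal K$ is the ball of diameter $D$ centered at the origin, and $d\ge10$. In the convex case, $T\ge\theta$. In the strongly convex case, $G\ge2\mu D$ and $T\ge4\theta^2(G/(\mu D))^4$.

The *$k$-wide diameter* $\Delta_k$ [14] is the least $\ell$ such that any two nodes are joined by $k$ distinct, internally vertex-disjoint paths of length at most $\ell$. It is infinite if no such $\ell$ exists. Note that $\Delta_k\ge\Delta_1=\Delta$. Define

$$\tau:=\min_{k\ge1}\Big\{\Delta_k+\frac d{kb}\Big\}. \tag{2}$$

### 2.2 Algorithm design

Time is divided into blocks of $L$ rounds. All nodes play the same point $x_m$ throughout block $m$.

**Algorithm 1.** Fix $x_1\in\mathcal K$ and set $\nu=\mu L/2$. Take $\lambda=G\sqrt{30LT}/D$ in the convex case and $\lambda=0$ in the strongly convex case. Let

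$$\Pi_m(z):=\arg\min_{x\in\mathcal K}\Big\{\langle z,x\rangle+\frac\lambda2\|x-x_1\|^2+\frac\nu2\sum_{s\le m}\|x-x_s\|^2\Big\}.$$

In block $m=1,2,\dots$:

1. Node $i$ plays $x_m$ and accumulates $h_{i,m}=\sum_{t\in\text{block }m}\nabla f_i^t(x_m)$.
2. If $m\ge2$, the nodes concurrently run an averaging procedure. It gives all of them the same estimate $q_{m-1}$ of $\bar h_{m-1}=\frac1N\sum_ih_{i,m-1}$.
3. Every node sets $x_{m+1}=\Pi_m(q_1+\dots+q_{m-1})$.

The randomized procedure samples each part of the gradient from one node.

**Procedure R.** Let $k$ attain (2), so that $k<N$. Split the coordinates into $k$ slices of size $d'=\lceil d/k\rceil$, padding with zeros.

1. Node 1 draws a uniform shift $s\in\mathbb Z_N$ and floods it. Slice $a$ is assigned to node $a+s \bmod N$.
2. That node takes slice $a$ of its accumulated gradient, say $z$. Let $\rho$ be the least positive multiple of $LG/k$ with $\rho\ge\|z\|$. As in QSGD [15], the node rounds each coordinate of $z$ without bias to an adjacent multiple of $\rho/\sqrt{d'}$.
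3. The rounded slices reach all nodes through the linear code of Lemma 2. Their concatenation is the estimate.

### 2.3 Regret bounds

**Theorem 1.** *Suppose Assumptions 1–3 hold, and let $\theta=\tau$.*

*(i) If $b\ge\log_2N$, then Algorithm 1 with Procedure R and a suitable $L\le C\tau$ satisfies (U) for every node and every adversary.*

*(ii) Under Assumption 4, for every randomized algorithm there are a node and an adaptive adversary for which (L) holds.*

**Remark 1.** Top sparsification transmits any vector with $\omega d$ nonzero entries unchanged, so its messages can carry $b\ge\omega d$ bits. They also satisfy $b\ge\log_2N$ if one stored number can hold a node index. Moreover, $\Delta=O(\delta^{-1/2}\ln N)$, because a rescaled Chebyshev polynomial of that degree in the gossip matrix has only positive entries. Hence

$$\tau\le\Delta+d/b=O(\delta^{-1/2}\ln N+\omega^{-1}).$$

On the ring this gives $\tau=O(N+\omega^{-1})$, whereas (1) is of order $N\omega^{-1}\ln^2N$.

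## 3 Deterministic Compression

### 3.1 Algorithm design

Without coins, we add up all the gradients along a tree with error feedback [16]. Kashin's representation (Fact 3, with matrix $U$ and constant $\kappa$) gives all coordinates the same range, which permits pipelining.

**Procedure D.** Fix a breadth-first spanning tree, and let $n_i$ be the size of the subtree of node $i$. Set $\Gamma=\kappa LG/\sqrt d$ and $\epsilon=1/(\kappa(\Delta+1))$. Node $i$ keeps a residual $r_i\in\mathbb R^{2d}$ from block to block, initially zero.

1. Node $i$ writes its accumulated gradient as $Ua_i$ with $\|a_i\|_\infty\le\Gamma$.
2. It adds $a_i$, $r_i$ and the outputs of its children. It rounds each coordinate to the nearest multiple of $\epsilon n_i\Gamma$, outputs the result $o_i$ to its parent, and stores the remainder as $r_i$.
3. The output of the root is sent down the tree. The estimate is $Uo_{\rm root}/N$.

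### 3.2 Regret bounds

**Theorem 2.** *Suppose Assumptions 1–3 hold.*

*(i) If $b\ge\log_2N$, then Algorithm 1 with Procedure D and a suitable $L$ satisfies (U) with $\theta=\Delta+(d/b)\ln(2\Delta)$, for every node and every loss sequence.*

*(ii) Let $\theta=\Delta+d/b$. Under Assumption 4, for every deterministic algorithm there are a node and a fixed loss sequence for which (L) holds.*

**Theorem 3.** *Let $\mathcal G$ be the ring on $N\ge3$ nodes, and let $\theta=N+(d/b)\ln N$. Under Assumptions 1–4, for every deterministic algorithm there are a node and a fixed loss sequence for which (L) holds.*

**Remark 2.** The complete graph has $\Delta_k\le2$ for $k<N$. The star and the ring have $\Delta_k=\infty$ for $k\ge2$ and $k\ge3$, respectively. This gives Table 1.

Suppose that $d\ge Nb$ and that the conditions of the theorems hold. Then determinism multiplies the optimal convex regret by $\Theta(\sqrt N)$ on the complete graph and by $\Theta(\sqrt{\ln N})$ on the ring. For strongly convex losses, the factors are $\Theta(N)$ and $\Theta(\ln N)$. Gaps at least this large hold against oblivious adversaries too, since Theorems 2 and 3 use fixed sequences.

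## 4 Conclusions

Randomized algorithms can divide the cost of compression among short disjoint paths. Deterministic algorithms cannot, and on a ring they lose a further logarithm. These are worst-case statements, and the constants have not been optimized. The exact deterministic rate on a general graph remains open within the gap in Theorem 2. We do not claim Theorem 1(ii) for oblivious adversaries.

## A Basic Facts

Entropy $H$, mutual information $I$ and relative entropy are measured in nats. Let $\Omega=\{\pm d^{-1/2}\}^d$.

**Fact 1** (Be the leader [17]). *If $\psi_0\ge0$ and $z_m$ minimizes $\psi_0+\dots+\psi_m$ over $\mathcal K$, then $\sum_{m=1}^M\psi_m(z_m)\le\sum_{m=0}^M\psi_m(x)$ for all $x\in\mathcal K$.*

**Fact 2** (Integrality of minimum-cost flow [18]). *Let $\mathcal P$ be the set of simple paths from a node set $S$ to a node $j\notin S$. Let $\mathcal U$ be a node set that meets every path in $\mathcal P$, and let $\ell>0$. The linear program*

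$$\max\sum_{P\in\mathcal P}y_P(\ell-|P|)\quad\text{subject to}\quad y\ge0,\quad\sum_{P\ni i}y_P\le1\ \ (i\in\mathcal U)$$

*has an optimal solution with entries in $\{0,1\}$. Its value equals the least $\sum_{i\in\mathcal U}z_i$ over $z\ge0$ such that $|P|+\sum_{i\in P\cap\mathcal U}z_i\ge\ell$ for all $P\in\mathcal P$.*

Here $|P|$ counts edges. The program becomes a minimum-cost flow problem when each node of $\mathcal U$ is split into an arc of capacity one.

**Fact 3** (Kashin's representation; see [19]). *There is an absolute constant $\kappa\ge1$ such that, for every $d$, some $U\in\mathbb R^{d\times2d}$ with $\|U\|_2\le1$ represents every $x\in\mathbb R^d$ as $x=Ua$ with $\|a\|_\infty\le\kappa\|x\|/\sqrt d$.*

**Fact 4.** *If $\zeta$ is uniform on $\Omega$ and $e_1,\dots,e_M$ have norm at most one, then $\mathbb E\max_a\langle\zeta,e_a\rangle^2\le\frac4d\ln(\sqrt2M)$.*

This follows from the sub-Gaussian bound $\mathbb E\exp(d\langle\zeta,e_a\rangle^2/4)\le\sqrt2$ and Jensen's inequality.

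**Fact 5.** *Let the law of $(\xi_1,\dots,\xi_M)\in\Omega^M$ have relative entropy $K$ with respect to the uniform law.*

*(i) $\sum_a\|\mathbb E\xi_a\|^2\le2K/d$.*

*(ii) If $M=1$, then $\xi_1$ can be coupled with a uniform $\zeta\in\Omega$ so that $\mathbb E\langle\xi_1,\zeta\rangle\ge1-\sqrt{2K/d}$.*

Part (i) is Pinsker's inequality summed over coordinates. Part (ii) is Marton's transportation inequality [20].

## B Proofs of Section 2

We start with a regret bound that serves both procedures.

**Lemma 1.** *Suppose the averaging procedure finishes within $L$ rounds and satisfies one of the following for all $m$.*

*(a) Given the history through block $m$, $\mathbb Eq_m=\bar h_m$ and $\mathbb E\|q_m\|^2\le10L^2G^2$.*

*(b) $\|\sum_{s\le m}(\bar h_s-q_s)\|\le LG$.*

*Then Algorithm 1 satisfies (U) with $\theta=L$.*

*Proof.* Let $M=\lfloor T/L\rfloor$ and $\sigma_m=\lambda+m\nu$. For the analysis, let the procedure run past the horizon so that $q_M$ is defined. For a sequence $p$, write $p_{1:m}=p_1+\dots+p_m$ and

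$$\Phi(p)=\max_{x\in\mathcal K}\sum_{m=1}^M\Big(\langle p_m,x_m-x\rangle-\frac\nu2\|x_m-x\|^2\Big).$$

Apply Fact 1 with $\psi_0=\frac\lambda2\|\cdot-x_1\|^2$ and $\psi_m=\langle p_m,\cdot\rangle+\frac\nu2\|\cdot-x_m\|^2$. This gives

$$\Phi(p)\le\frac{\lambda D^2}2+\sum_{m=1}^M\langle p_m,x_m-\Pi_m(p_{1:m})\rangle. \tag{3}$$

By strong convexity, $\Pi_m$ is $1/\sigma_m$-Lipschitz. Also $x_m=\Pi_m(q_{1:m-2})$, because adding $\frac\nu2\|\cdot-x_m\|^2$ does not move a minimizer located at $x_m$.

Put $e_m=\bar h_m-q_m$. The complete blocks contribute at most $N\Phi(\bar h)$ to the regret. Since $\nu=\mu L/2$, they also contribute at most $N(\Phi(q)+\Phi(e))$.

In case (b), $\|\bar h_{1:m}-q_{1:m-2}\|\le3LG$. So for $p=\bar h$, the $m$-th summand in (3) is at most $3L^2G^2/\sigma_m$.

In case (a), the summand for $p=q$ is at most $\|q_m\|\|q_m+q_{m-1}\|/\sigma_m$, with mean at most $20L^2G^2/\sigma_m$. The summand for $p=e$ is at most

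$$\langle e_m,x_m-\Pi_m(e_{1:m-1})\rangle+\|e_m\|^2/\sigma_m.$$

The first term has mean zero, and the second has mean at most $10L^2G^2/\sigma_m$.

In both cases, the expected contribution is at most $N(\lambda D^2+30L^2G^2\sum_m\sigma_m^{-1})$. This is at most $11NGD\sqrt{LT}$ in the convex case and $60NLG^2(1+\ln T)/\mu$ in the strongly convex case. At most $\min\{L,T\}$ rounds remain, each costing at most $NGD$ or $NG^2/(2\mu)$, respectively. □

The next lemma uses algebraic gossip [21]. Its proof combines Haeupler's method of following one vector through the network [22] with a packing of short paths.

**Lemma 2.** *Let $b\ge\log_2N$ and $\Delta_k<\infty$. If each of $k$ specified nodes holds $nb$ bits, then a deterministic protocol delivers all these bits to all nodes in $t_0=32\Delta_k+8(n+4)$ rounds.*

*Proof.* In every round, each node broadcasts $b$ parities of all the bits it holds or has received. Choose the coefficient matrices independently and uniformly in advance. The data of node $j$ are a linear function of the input over $\mathbb F_2$. So $j$ can decode unless some nonzero input leaves all its data zero.

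Fix $j$ and a nonzero input. Let $S$ be the set of sources with nonzero data, and let $s=|S|$. We may assume $j\notin S$.

Each node of $S$ has $k$ internally disjoint paths to $j$ of length at most $\Delta_k$. Give each path weight $1/(2k)$. Every node other than $j$ then carries weight at most $\frac12+\frac s{2k}\le1$. With $\ell=2\Delta_k$ and $\mathcal U=\mathcal V\setminus\{j\}$, the objective in Fact 2 is at least $s\Delta_k/2$. Hence there are at least $s/4$ paths from $S$ to $j$, each shorter than $\ell$, that meet only at $j$.

Call a node *awake* once it holds a nonzero bit. Given the past, the messages of awake nodes are independent and uniform. While $j$ is not awake, the last awake node on each path therefore wakes its successor with probability $1-2^{-b}$, independently across paths and rounds.

If $j$ never wakes, each path sees at least $t_0-\ell$ failures. For one path this has probability at most

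$$\binom{t_0}{\ell}2^{-b(t_0-\ell)}\le(16\mathrm e)^{t_0/16}\,2^{-15bt_0/16}\le2^{-bt_0/2},$$

since $t_0\ge16\ell$. A union bound over nodes and inputs bounds the total failure probability by

$$N\sum_{s\ge1}k^s2^{nbs}2^{-bt_0s/8}\le\sum_{s\ge1}2^{bs(n+2-t_0/8)}\le\frac13.$$

So some fixed choice of matrices works. □

For the lower bounds, we use a block version of the orthogonal adversary of Abernethy et al. [23]. Let $\bar x_j^t$ be the mean of $x_j^t$ given all earlier rounds.

**Definition 1.** An algorithm is *$(L,\alpha)$-exposed at $j$* if the following holds after any history, for any $y\in\mathbb R^d$ and any function $\varphi$ and number $G'$ that make the losses below admissible. In the next $L$ rounds, the adversary can choose $f_i^t=\varphi+G'\langle g_i^t,\cdot\rangle$ such that

$$\|g_i^t\|\le1,\qquad g_i^t\perp y,\qquad g_i^t\perp\bar x_j^t,\qquad \mathbb E\|v\|\ge\alpha,\quad\text{where } v=\frac1{NL}\sum_{t,i}g_i^t.$$

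We write $P^t$ for the orthogonal projector onto $\{y,\bar x_j^t\}^\perp$.

**Lemma 3.** *Suppose Assumption 4 holds and an algorithm is $(L,\alpha)$-exposed at $j$ with $L\le\theta$. Then some adversary makes $\mathbb E\,\mathrm R(j,T)$ at least $\alpha NGD\sqrt{LT}/3$ in the convex case, and at least $\alpha^2NLG^2\ln T/(16\mu)$ in the strongly convex case.*

*Proof.* Use $M=\lfloor T/L\rfloor$ blocks, with averages $v_1,\dots,v_M$. The linear parts of the losses have mean zero at $x_j^t$.

(i) (Convex case) In block $m$, take $\varphi=0$, $G'=G$ and $y=v_{1:m-1}$. Use zero losses after block $M$. By orthogonality,

$$\|v_{1:M}\|=\Big(\sum_m\|v_m\|^2\Big)^{1/2}\ge M^{-1/2}\sum_m\|v_m\|.$$

The best fixed point has total loss $-NLG(D/2)\|v_{1:M}\|$. The claim follows from $M\ge T/(2L)$.

(ii) (Strongly convex case) Let $G'=G/2$, $y_1=0$ and $y_{m+1}=y_m-G'v_m/(\mu m)$. In block $m$, take $y=y_m$ and $\varphi=\frac\mu2\|\cdot-y_m\|^2$. Set the linear parts to zero in the first $m_0=\lceil(G/(\mu D))^2\rceil$ blocks and in the final incomplete block.

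Since $v_m\perp y_m$, we have $\|y_m\|^2\le(G'/\mu)^2\sum_{s>m_0}s^{-2}\le D^2/4$. Thus $y_m\in\mathcal K$, and all gradients have norm at most $\mu D+G'\le G$.

Completing the square shows inductively that $y_{m+1}$ minimizes the total loss of the first $m$ blocks. It also shows that block $m$ lowers the minimum by $NLG'^2\|v_m\|^2/(2\mu m)$. The expected total loss at the decisions of $j$ is nonnegative, so

$$\mathbb E\,\mathrm R(j,T)\ge\frac{\alpha^2NLG^2}{8\mu}\ln\frac{M+1}{m_0+1}.$$

Finally, $M+1\ge T/L$ and $L(m_0+1)\le\sqrt T$ by Assumption 4. □

We now turn a shortage of short paths into a small cut that moves with time. Such cuts appear in the theory of flows over time [18] and in distributed computing [24].

**Lemma 4.** *Let $1\le L\le\tau/4$ be an integer. There are a node $j$, a set $S\not\ni j$ with $|S|\ge N/2$, and a list of at most $4Ld/(b\tau)$ node–round pairs with the following property. In a block of $L$ rounds, the information available to $j$ at each decision is determined by the history before the block, the coins, the losses outside $S$, and the listed messages.*

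*Proof.* Let $k=\lceil2d/(b\tau)\rceil$ and $\ell=2L$. By (2), $\Delta_k\ge\tau/2\ge\ell$. So some nodes $j_1,j_2$ are joined by at most $k-1$ internally disjoint paths shorter than $\ell$.

Let $\chi=1$ if these nodes are adjacent and $\chi=0$ otherwise. Let $\mathcal G'$ be $\mathcal G$ without the edge $j_1j_2$. Fact 2 gives weights $z_i\ge0$, with $z_{j_1}=z_{j_2}=0$, such that

$$\sum_iz_i\le(k-1-\chi)\ell$$

and every $j_1$–$j_2$ path $P$ in $\mathcal G'$ has cost $|P|+\sum_{i\in P}z_i\ge\ell$.

For each node, its least path costs to $j_1$ and to $j_2$ in $\mathcal G'$ sum to at least $2L$. We can therefore choose $j\in\{j_1,j_2\}$ such that the least cost $\pi(i)$ to $j$ is at least $L$ for at least half of the nodes. Let $S=\{i:\pi(i)\ge L\}$.

For $\eta\in[0,1)$, list the pair $(i,r)$, $1\le r\le L$, if

$$\pi(i)-z_i\le L-r+\eta<\pi(i).$$

For uniform $\eta$, node $i$ is listed at most $z_i$ times on average. Fix $\eta$ for which at most $\sum_iz_i$ pairs are listed. If $\chi=1$, also list all $L$ messages of the other endpoint of the deleted edge. The list has at most $(k-1)\ell\le4Ld/(b\tau)$ entries.

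Call $i$ *tracked in round $r$* if $\pi(i)\le L-r+\eta$. Tracked nodes lie outside $S$, and $j$ is always tracked. Suppose $i$ is tracked in round $r$, $i'$ is its neighbor in $\mathcal G'$, and $r'<r$. Then

$$\pi(i')-z_{i'}\le1+\pi(i)\le L-r'+\eta.$$

So either $i'$ is tracked in round $r'$, or $(i',r')$ is listed. Induction on $r$ now reconstructs the information and the messages of all tracked nodes. □

**Proof of Theorem 1**

(i) Consider a rounded slice in Procedure R. In units of $\rho/\sqrt{d'}$, it is an integer vector with $\ell_1$ norm at most $2d'$. Unary coding with signs and separators takes at most $4d'$ bits, and $\rho$ takes at most $b$ more. So Lemma 2 applies with $n=\lceil4d'/b\rceil+1$, using one code for each shift. Including the flooding of the shift, the procedure takes $L=\Delta+t_0\le C\tau$ rounds.

Each slice comes from a uniformly random node, so $q_m$ is unbiased. A rounded slice has norm at most $\|z\|+\rho\le2\|z\|+LG/k$. Summing over slices gives

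$$\mathbb E\|q_m\|^2\le\frac8N\sum_i\|h_{i,m}\|^2+\frac{2L^2G^2}k\le10L^2G^2.$$

Lemma 1(a) completes this part.

(ii) Let $L=\max\{1,\lfloor\tau/48\rfloor\}$, so that $\tau/96\le L\le\tau$. If $\tau\ge48$, take $j$ and $S$ from Lemma 4. The listed messages then contain at most $d/12$ bits. Otherwise $L=1$, and we take any $j$, $S=\mathcal V\setminus\{j\}$ and an empty list.

Draw $\zeta$ uniformly from $\Omega$. Use $g_i^t=P^t\zeta$ for $i\in S$ and $g_i^t=0$ elsewhere. Let $e_0$ be the unit vector along $y$, and let $e_t$ be the unit vector along the component of $\bar x_j^t$ orthogonal to $y$. Take either vector to be zero if it is undefined.

For fixed coins, $e_t$ takes at most $2^{d/12}$ values as $\zeta$ varies. By Fact 4 and $d\ge10$,

$$\mathbb E\langle\zeta,P^t\zeta\rangle=1-\mathbb E\langle\zeta,e_0\rangle^2-\mathbb E\langle\zeta,e_t\rangle^2\ge1-\frac{1+2\ln2}d-\frac{\ln2}3\ge\frac12.$$

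Thus $\mathbb E\|v\|\ge\mathbb E\langle\zeta,v\rangle\ge1/4$. The algorithm is $(L,1/4)$-exposed at $j$, and Lemma 3 applies. □

## C Proofs of Section 3

Fix a deterministic algorithm, a node $j$, a block length $L$, and a history and $\varphi,G',y$ as in Definition 1. An *input* is a family $w=(w_i)_{i\in\mathcal V}$ with $\|w_i\|\le1$ and $w_j=0$. Its *run* is the block obtained by taking $g_i^t=P^tw_i$. In this run,

$$v=\frac1L\sum_tP^t\bar w,\qquad\text{where }\bar w=\frac1N\sum_iw_i.$$

The first part of the next lemma is the standard cut-and-paste property of deterministic protocols, adapted to our adversary.

**Lemma 5.** *(i) Prescribe a string of $bL$ bits for each node, and let $w$ be an input. Suppose that for each $i$ there is an input $w^{(i)}$ with $w^{(i)}_i=w_i$, in whose run the nodes $i$, $j$ and all their neighbors send the prescribed strings. Then all nodes send the prescribed strings in the run of $w$.*

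*(ii) Let $d\ge10^8$. Let $w$ be a random input and $\zeta$ a random vector with $\mathbb E\zeta\zeta^\top=I_d/d$. Suppose the messages received by $j$ are independent of $\zeta$, and $\mathbb E\langle\zeta,\bar w\rangle\ge1/3200$. Then some run has $\|v\|\ge\alpha_0:=1/6400$.*

*Proof.* (i) Suppose all messages before round $t$ are as prescribed. Since $w_j=0$, node $j$ makes the same decisions through round $t$ in the runs of $w$ and $w^{(i)}$. So the projectors agree. Node $i$ then sees the same losses and messages in both runs, and it sends the prescribed message in round $t$.

(ii) The projector $I_d-P^t$ has rank at most two and is independent of $\zeta$. Hence $\mathbb E\|(I_d-P^t)\zeta\|\le\sqrt{2/d}\le\alpha_0$, and so $\mathbb E\langle\zeta,v\rangle\ge\alpha_0$. The claim follows from $\mathbb E\|\zeta\|\le1$. □

**Lemma 6.** *If $d\ge10^8$ and $bL\le d/12$, then every deterministic algorithm is $(L,\alpha_0)$-exposed at every node $j$.*

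*Proof.* Let the inputs of the nodes $i\ne j$ be independent and uniform on $\Omega$. Let $Y$ be the collection of all messages in their run. By independence,

$$\sum_{i\ne j}I(w_i;Y)\le H(Y)\le NbL\ln2.$$

Now draw $Y$ and an independent uniform $\zeta\in\Omega$. For each $i\ne j$, draw $w_i$ from its conditional law given $Y$, coupled with this same $\zeta$ by Fact 5(ii). By Lemma 5(i), the run of the new input still produces $Y$. Jensen's inequality gives

$$\mathbb E\langle\zeta,\bar w\rangle\ge\frac{N-1}N\Big(1-\sqrt{\frac{2NbL\ln2}{(N-1)d}}\Big)\ge\frac14.$$

Apply Lemma 5(ii). □

On the ring, we repeat this resampling at many scales. At a typical scale, the messages at a typical position carry few bits about the input. Each such scale lets the adversary move the average unnoticed, and the displacements add up.

**Lemma 7.** *Let $\mathcal G$ be the ring on nodes $0,\dots,N-1$ with $N\ge5$, and let $J=\lfloor\log_4(N-1)\rfloor$. If $d\ge10^8$ and $bL\le10^{-6}dJ$, then every deterministic algorithm is $(L,\alpha_0)$-exposed at node $0$.*

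*Proof.* **Step 1: a multiscale input.** Let $n=4^J$, so that $N/4\le n<N$. For $0\le l\le J$, split $\{1,\dots,n\}$ into $4^l$ equal intervals, said to be of *level* $l$.

Give each interval $A$ of level at least one an independent uniform label $\xi_A\in\Omega$. Let $\Xi_l$ be the collection of level-$l$ labels, and let $\Xi_l^A$ be those whose intervals lie in $A$. We call $W=(\Xi_1,\dots,\Xi_J)$ a *labeling*. It defines an input by

$$u_i(W)=\frac1{\sqrt J}\sum_{A\ni i}\xi_A,\qquad w_i(W)=\frac{u_i(W)}{40}\,\mathbf 1\{\|u_i(W)\|\le40\}\qquad(1\le i\le n),$$

and $w_i(W)=0$ at the other nodes. Each coordinate of $\sqrt d\,u_i$ is a normalized sum of independent signs, so $\mathbb E\|u_i\|^4\le3$.

Let $s_p(W)$ consist of the strings sent in the run of this input by the nodes $p-1,p,p+1$ and $N-1,0,1$, with indices modulo $N$. Then $H(s_p)\le B:=6bL\ln2$.

In each interval of level at least one, choose two independent uniform nodes, called its *marks*. All marks are independent of each other and of $W$.

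For a node $i\in\{1,\dots,n\}$, let $A_k$ be the level-$k$ interval containing it. Put $Z_k=(s_p,s_{p'})$, where $p,p'$ are the marks of $A_k$. We use notation such as $Z_{<k}=(Z_1,\dots,Z_{k-1})$.

**Step 2: information at one scale.** Information quantities are computed over $W$, for fixed marks and fixed $i$. In this step, $\mathbb E$ averages over the marks and an independent uniform $i$. For $1\le k\le l\le J$, define

$$a_{k,l}=\mathbb E\,I(Z_k;\Xi_l\mid Z_{<k},\Xi_{<l}),\qquad\beta_{k,l}=\mathbb E\,I(Z_{\le k};\Xi_l^{A_k}\mid\Xi_{<l}).$$

Set both to zero for other indices.

Fix $r\ge0$ and let $X_k=(Z_{<k},\Xi_{<k+r})$. For $k\le J-r$, the chain rule gives

$$a_{k,k+r}=\mathbb E\,I(s_p;\Xi_{k+r}\mid X_k)+\mathbb E\,I(s_{p'};\Xi_{k+r}\mid X_k,s_p).$$

Given $A_k$ and the marks of levels less than $k$, the nodes $p,p',i$ are independent and uniform in $A_k$. We may therefore replace $p$ by $i$ in the first term, and $p'$ by $i$ in the second. Each term is then at most

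$$\mathbb E\,I(s_i;Z_k,\Xi_{k+r}\mid X_k)=\mathbb E\big[H(s_i\mid X_k)-H(s_i\mid X_{k+1})\big].$$

These differences telescope, so

$$\sum_ka_{k,k+r}\le2B\qquad\text{for every }r\ge0. \tag{4}$$

Next, the chain rule also gives

$$\beta_{k,l}\le\mathbb E\,I(Z_{<k};\Xi_l^{A_k}\mid\Xi_{<l})+a_{k,l}.$$

The variable $Z_{<k}$ is the same for all four children of $A_{k-1}$. The level-$l$ labels in these children are independent given $\Xi_{<l}$. So the four corresponding mutual informations sum to at most $I(Z_{<k};\Xi_l^{A_{k-1}}\mid\Xi_{<l})$.

Since $A_k$ is a uniformly random child, $\beta_{k,l}\le\frac14\beta_{k-1,l}+a_{k,l}$. Iterating and using (4), we obtain

$$\sum_k\beta_{k,k+r}\le\sum_{m\ge0}4^{-m}\sum_ka_{k-m,k+r}\le3B\qquad\text{for every }r\ge0. \tag{5}$$

**Step 3: splicing runs.** Call an interval *free* if it contains no mark of a strictly larger interval. Its *segment* consists of the nodes between its two marks, inclusive.

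An interval is free with probability at least $1-2\sum_{r\ge1}4^{-r}=1/3$. Independently, its segment covers at least a third of it in expectation. Thus, at each level, the segments of free intervals cover an expected fraction at least $1/9$ of $\{1,\dots,n\}$.

Fix the marks. Draw a labeling $W^0$ and independent uniform vectors $\zeta_1,\dots,\zeta_J\in\Omega$. We assign a labeling to each node, initially $W^0$, and modify the assignment in stages $l=1,\dots,J$.

At stage $l$, consider each free interval $A$ of level $l$. Every earlier segment has both endpoints outside $A$, so it either contains $A$ or misses it. Hence all nodes of $A$ hold the same labeling $W$. Let $F_A=(\Xi_{<l},Z_{\le l})$, regarded as a function of the labeling. Using fresh randomness, do the following.

1. Draw $\xi'$ from the law of $\xi_A$ given $F_A=F_A(W)$, coupled with $\zeta_l$ by Fact 5(ii).
2. Draw $W'$ from the law of a labeling given $F_A=F_A(W)$ and $\xi_A=\xi'$.
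3. Assign $W'$ to the nodes in the segment of $A$.

Let $W_i^l$ be the labeling of node $i$ after stage $l$. The final input is $w_i=w_i(W_i^J)$.

A replacement preserves $s_p$ and $s_{p'}$ at the ends of its segment. It therefore preserves two properties. First, the runs of the labelings held by adjacent nodes agree on the strings of both nodes. Second, all runs agree with the run of $W^0$ on the strings of $N-1,0,1$.

Prescribe for each node the string that it sends in the run of its own final labeling. Lemma 5(i) then shows that, in the run of $w$, node $0$ receives the same messages as in the run of $W^0$. In particular, these messages are independent of $\zeta_1,\dots,\zeta_J$.

We also need two distributional properties, for each $i\in\{1,\dots,n\}$ and each stage $l$.

(a) The labeling $W_i^l$ has the original law. Given its own value of $(\Xi_{\le l},Z_{\le l})$, it is independent of $\zeta_{\le l}$.

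(b) The pairs $(\zeta_{<l},W_i^l)$ and $(\zeta_{<l},W_i^{l-1})$ have the same law.

We prove these by induction. Conditional independence given a function of a labeling persists when we condition on a finer function of that labeling. So (a) at stage $l-1$ makes $W_i^{l-1}$ independent of $\zeta_{<l}$ given $F_{A_l}$. For $l=1$ this is trivial.

If node $i$ keeps its labeling, both claims follow because $\zeta_l$ is independent of the earlier stages. Otherwise, after averaging over $\zeta_l$, the new labeling is a fresh sample from the conditional law given $F_{A_l}$. This proves (b) and the first part of (a). The new labeling depends on $\zeta_{\le l}$ only through its own value of $(F_{A_l},\xi_{A_l})$, which proves the rest of (a).

**Step 4: the average has moved.** Applying (b) at stages $l+1,\dots,J$ gives

$$\mathbb E\langle\zeta_l,u_i(W_i^J)\rangle=\mathbb E\langle\zeta_l,u_i(W_i^l)\rangle.$$

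This is zero if node $i$ keeps its labeling at stage $l$.

Consider a free interval $A$ of level $l$, with segment $\Sigma$ and new labeling $W'$. For $0\le r\le J-l$, put

$$K_{A,r}=I(Z_{\le l};\Xi_{l+r}^A\mid\Xi_{<l+r}).$$

This is the mean relative entropy, with respect to the uniform law, of $\Xi_{l+r}^A$ given $(Z_{\le l},\Xi_{<l+r})$. We split $\sqrt J\sum_{i\in\Sigma}\mathbb E\langle\zeta_l,u_i(W')\rangle$ according to the level of the labels.

- Labels of levels less than $l$ are unchanged and independent of $\zeta_l$. They contribute zero.
- The label $\xi_A$ contributes at least $|\Sigma|-|A|\sqrt{2K_{A,0}/d}$, by Fact 5(ii) and Jensen's inequality.
- For $r\ge1$, the $4^r$ labels of level $l+r$ in $A$ appear with weights at most $|A|4^{-r}$. The weight vector has Euclidean norm at most $|A|2^{-r}$. By (a), we may replace these labels by their conditional means given $(Z_{\le l},\Xi_{<l+r})$. Cauchy–Schwarz and Fact 5(i) show that they contribute at least $-|A|2^{-r}\sqrt{2K_{A,r}/d}$.

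Sum over the free intervals of level $l$, and extend the negative terms to all intervals of that level. The mean of $K_{A,r}$ over these intervals and the marks is $\beta_{l,l+r}$. With $\bar u=\frac1n\sum_{i=1}^nu_i(W_i^J)$, averaging over the marks therefore gives

$$\sqrt J\,\mathbb E\langle\zeta_l,\bar u\rangle\ge\frac19-\sum_{r\ge0}2^{-r}\sqrt{\frac{2\beta_{l,l+r}}d}.$$

Set $\zeta=J^{-1/2}\sum_l\zeta_l$, so that $\mathbb E\zeta\zeta^\top=I_d/d$. Average over $l$, and use Jensen's inequality and (5):

$$\mathbb E\langle\zeta,\bar u\rangle\ge\frac19-2\sqrt{\frac{6B}{dJ}}\ge\frac19-10\sqrt{\frac{bL}{dJ}}\ge\frac1{10}.$$

Each $W_i^J$ has the original law, so $\mathbb E\|u_i(W_i^J)-40w_i\|^2\le3/40^2$. Truncation thus changes the last inner product by at most $\sqrt3/40<1/20$. Consequently,

$$\mathbb E\langle\zeta,\bar w\rangle\ge\frac nN\cdot\frac1{40}\cdot\frac1{20}\ge\frac1{3200}.$$

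Lemma 5(ii) completes the proof. □

**Proof of Theorem 2**

(i) Let $\mathcal T_i$ be the subtree of node $i$. Procedure D maintains $\|r_i\|_\infty\le\epsilon n_i\Gamma/2$. Also,

$$o_i=\sum_{i'\in\mathcal T_i}\big(a_{i'}+r_{i'}^{\rm old}-r_{i'}^{\rm new}\big),\qquad\sum_{i'\in\mathcal T_i}n_{i'}\le(\Delta+1)n_i. \tag{6}$$

Hence $\|o_i\|_\infty\le2n_i\Gamma$. Each coordinate of $o_i$ is therefore described by an integer in $[-2/\epsilon,2/\epsilon]$, which takes $O(\ln(2\Delta))=O(b)$ bits.

Group the $2d$ coordinates into $O(1+(d/b)\ln(2\Delta))$ packets of $O(b)$ bits. One step, in which a packet crosses an edge, takes $O(1)$ rounds. A node at depth $l$ sends packet $p$ in step $p+\Delta-l$, just after receiving packet $p$ from its children. The downward broadcast is pipelined in the same way. So the procedure takes $L\le C(\Delta+(d/b)\ln(2\Delta))$ rounds.

Summing (6) at the root over blocks gives

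$$\Big\|\sum_{s\le m}(\bar h_s-q_s)\Big\|=\frac1N\Big\|U\sum_ir_i\Big\|\le\sqrt{2d}\,\frac{\epsilon(\Delta+1)\Gamma}2\le LG.$$

Lemma 1(b) applies.

(ii) The proof of Theorem 1(ii) works for every block length up to $\max\{1,\lfloor\tau/48\rfloor\}$. Since $\tau\ge\Delta$, the algorithm is $(L_1,1/4)$-exposed at some node, with $L_1=\max\{1,\lfloor\Delta/48\rfloor\}$.

If $d\ge\max\{10^8,12b\}$, Lemma 6 also gives exposure with $L_2=\lfloor d/(12b)\rfloor$. Otherwise $d/b=O(1)$. In either case, the largest available length lies between $c\theta$ and $\theta$, and Lemma 3 gives (L).

The algorithm is deterministic. So some realization of the adversary's choices, fixed in advance, has regret at least the expected value. □

**Proof of Theorem 3**

Suppose $N\ge5$, $d\ge10^8$, and $L_3:=\lfloor10^{-6}dJ/b\rfloor\ge N$. Then $c\theta\le L_3\le\theta$. Lemmas 7 and 3 give (L), and we fix the loss sequence as above.

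In every other case, $N+(d/b)\ln N=O(\Delta+d/b)$, and Theorem 2(ii) applies. □
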